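# Optimal Sensing Range and Starvation in Irregular Linear Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an infinite line of identical CSMA nodes with a high activation rate, the best sensing range is the smallest one that rules out collisions. We study this policy when the activation rates are independent and identically distributed with mean $\sigma$. The objective is the mean logarithm of the throughput (proportional fairness), which for identical nodes amounts to maximizing throughput. For every non-constant rate distribution satisfying two moment conditions, the optimal sensing range tends to infinity with $\sigma$, even though the interference range $\eta$ is fixed. For gamma-distributed rates we solve the model exactly, and prove that as $\sigma\to\infty$ the optimal range is asymptotic to $\max\{\eta+1,\,v(\ln\sigma)^2/\kappa^*\}$. Here $v$ is the squared coefficient of variation of the rates and $\kappa^*\approx16.7$. Both results rest on a limit theorem for general rates of finite variance: at sensing ranges of order $(\ln\sigma)^2$, the throughput has an explicit limit law, determined by the Kardar–Parisi–Zhang equation on a circle.

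## 1 Introduction

Under carrier sense multiple-access (CSMA), a wireless node starts a transmission only when no node within its sensing range $\beta$ is active. Whether the transmission succeeds depends on a second distance, the interference range $\eta$ around the receiver. A short sensing range leaves *hidden* nodes, which cause collisions [17]. A long one creates *exposed* nodes, which are silenced although they would do no harm.

Van de Ven, Janssen and van Leeuwaarden [18] resolved this tradeoff for an infinite line of identical nodes, using the hard-core model of Boorstyn and Kershenbaum [3]. They proved that the optimal sensing range always lies in $[\eta-1,\eta+1]$. Once the activation rate $\sigma$ exceeds a threshold it equals $\eta+1$, the smallest collision-free range. This supports the collision-free designs used in much of the literature, for instance in [5]. The same paper asks whether such a threshold policy holds in less regular networks, where different nodes may prefer different sensing ranges.

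In a regular line, unfairness between nodes is a boundary effect [8], and it can be removed by tuning the rates [19]. One might therefore expect an infinite line with slightly unequal nodes to behave like the regular one. We show that at high activation rates it does not.

We let the activation rates be independent and identically distributed. Since rates may be zero, this includes identical transmitters placed at random sites. Throughput now varies between nodes, and we aggregate it by the proportional fairness criterion [14]. There are three main results.

- For every non-constant rate distribution satisfying two moment conditions, the optimal sensing range tends to infinity with $\sigma$. Hence no threshold policy exists for this criterion.
- For gamma-distributed rates we find the exact distribution of the collision-free throughput for all $\beta$ and $\sigma$. For these rates and fixed $\eta$, the optimal range grows like an explicit multiple of $(\ln\sigma)^2$.
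- For sensing ranges of order $(\ln\sigma)^2$ and any rate distribution of finite variance, the normalized throughput has an explicit limit law.

Our approach is to view the partition function of the line as that of a directed polymer winding around a cylinder. Several ingredients come from the theory of disordered systems. For $\beta=1$ the exact solution is that of Dyson's random chain [9]. For general $\beta$ it is a helical counterpart of the stationary strict-weak polymer of [7] (see also [16]). The limit theorem uses the chaos expansion method of [1, 4], which was applied to a periodic semi-discrete polymer in [6]. It also uses the known invariant measure [2, 10] and ergodicity [11, 12] of the Kardar–Parisi–Zhang (KPZ) equation on a circle. To our knowledge, the connection with CSMA and its consequences for the sensing range are new.

Section 2 sets up the model, and Section 3 states the results on the sensing range and the throughput. Section 4 solves the model with gamma rates. Section 5 discusses the scope of the results, and Section 6 contains the longer proofs.

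## 2 Model description

Saturated nodes are placed at the integers. Node $i$ has activation rate $\sigma_i=\sigma\xi_i$. The $\xi_i$ are independent copies of a random variable $\xi\ge0$ with
$$\mathbb E\,\xi=1,\qquad \operatorname{Var}\xi=v<\infty .$$
The rates are drawn once and then kept fixed, and $\mathbb P$ and $\mathbb E$ refer to this draw. A node with $\xi_i=0$ only receives. We write $t=\ln\sigma$, and $\Rightarrow$ denotes convergence in distribution.

The protocol is that of [18], with integers $\beta\ge1$ and $\eta\ge0$. Node $i$ activates at rate $\sigma_i$ when all nodes within distance $\beta$ are idle. Transmission times are exponential with unit mean. A packet is addressed to the right neighbor with probability $\psi$, and otherwise to the left neighbor. It succeeds if, when it starts, no node within distance $\eta$ of the receiver is already active.

In the network formed by the nodes $i,\dots,j$, a set of active nodes is feasible if its elements are more than $\beta$ apart. Its stationary probability is proportional to the product of their rates [3]. The normalizing constant, or partition function, is denoted by $Z[i,j]$.

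Put $m_\pm=\max\{\beta,\eta\pm1\}$. An attempt by node $0$ to transmit to the right succeeds exactly when the nodes $-m_-,\dots,m_+$ are idle. Attempts form a Poisson process, so such successes occur at rate $\psi\sigma_0$ times the stationary probability of this event. The *throughput* of a node is its total rate of successful transmissions.

**Proposition 1.** *Almost surely, the limits*
$$s_i=\lim_{n\to\infty}\ln\frac{Z[-n,i]}{Z[-n,i-1]},\qquad s_i'=\lim_{n\to\infty}\ln\frac{Z[i,n]}{Z[i+1,n]}$$
*exist and lie in $[0,\ln(1+\sigma_i)]$. As both ends of the network recede, the probability that node $i$ is active and its throughput converge to limits $p_i$ and $\theta_i$. No limit changes if the $\beta$ outermost nodes are given arbitrary rates.*

*Let $F$ and $B$ be positive sequences with $F_i/F_{i-1}=e^{s_i}$ and $B_i/B_{i+1}=e^{s_i'}$. Then*
$$F_i=F_{i-1}+\sigma_iF_{i-\beta-1},\tag{1}$$
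$$p_j=\frac{\sigma_jF_{j-\beta-1}B_{j+\beta+1}}{F_{-1}B_{\beta+1}+\sum_{k=0}^\beta\sigma_kF_{k-\beta-1}B_{k+\beta+1}},\qquad 0\le j\le\beta,\tag{2}$$
$$\theta_0=p_0\,\frac{\psi F_{-m_--1}B_{m_++1}+(1-\psi)F_{-m_+-1}B_{m_-+1}}{F_{-\beta-1}B_{\beta+1}}.\tag{3}$$

*Proof.* Take two networks that contain $[-n,n]$ and have the same rates there, and sample their stationary states independently. Fix a finite interval $A$, and divide the nodes of $[-n,n]$ on each side of $A$ into blocks of $\beta$ nodes.

Given the state of all other nodes, a block is idle with probability at least $(1+\sum_{j\in\text{block}}\sigma_j)^{-1}$. The probability that no block on a given side is idle in both samples is therefore at most
$$\prod_{\text{blocks}}\Big(1-\big(1+\textstyle\sum_{j\in\text{block}}\sigma_j\big)^{-2}\Big),$$
which tends to zero almost surely as $n\to\infty$.

An idle block disconnects the network. Exchanging the two samples between the outermost jointly idle blocks thus preserves their joint law. Hence the two laws on $A$ have vanishing total variation distance. The same argument applies to networks with a common endpoint.

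This proves convergence, because $Z[-n,i-1]/Z[-n,i]\ge(1+\sigma_i)^{-1}$ is the probability that $i$ is idle in $[-n,i]$. Splitting $Z[-n,i]$ according to the state of $i$ gives (1). Splitting $Z[-n,n]$ according to which of the nodes $0,\dots,\beta$, if any, is active gives (2). Finally, the states in which $-m_-,\dots,m_+$ are idle have total weight $Z[-n,-m_--1]\,Z[m_++1,n]$, which gives (3). ∎

We record two reformulations. Equation (1) reads
$$e^{s_i}=1+\sigma_i\,e^{-(s_{i-1}+\dots+s_{i-\beta})}.\tag{4}$$
For $1\le k\le\beta$ let $x_k=s_{k-\beta-1}$ and $y_k=s'_{k+\beta}$. With $X=\sum_kx_k$ and $H_j=\sum_{k\le j}(x_k-y_k)$, equation (2) becomes
$$p_j=\frac{\xi_je^{H_j}}{e^X/\sigma+\sum_{k=0}^\beta\xi_ke^{H_k}},\qquad 0\le j\le\beta.\tag{5}$$
The vectors $x$, $y$ and $(\xi_0,\dots,\xi_\beta)$ depend on disjoint sets of rates, so they are independent. By reflection, $(y_\beta,\dots,y_1)$ has the law of $(x_1,\dots,x_\beta)$.

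## 3 Main results

We measure performance by
$$U(\beta,\eta,\sigma)=\mathbb E[\ln\theta_0\mid\xi_0>0].$$
By the ergodic theorem, $e^U$ is the geometric mean of the throughputs of the transmitters. When $\xi\equiv1$ it is their common throughput, so that maximizing $U$ is the problem solved in [18].

Write $U_0(\beta,\sigma)=\mathbb E[\ln p_0\mid\xi_0>0]$. By (3) and the monotonicity of $F$ and $B$,
$$\theta_0\le p_0\ \text{ and }\ U\le U_0,\quad\text{with equality if }\beta\ge\eta+1.\tag{6}$$
Our first result assumes that
$$0<v<\infty,\qquad \mathbb E[(\ln\xi)^2;\,\xi>0]<\infty.\tag{7}$$
Then $U$ is finite by (3) and (5). Since $\mathbb Ep_0\le1/(\beta+1)$, Jensen's inequality shows that $U\to-\infty$ as $\beta\to\infty$. We denote by $\beta^*$ any integer $\beta\ge1$ that maximizes $U$.

**Theorem 1.** *Fix $\eta$ and a law of $\xi$ that satisfies (7). Then $\beta^*\to\infty$ as $\sigma\to\infty$.*

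For identical nodes, $\beta^*=\eta+1$ for all large $\sigma$. By Theorem 1, an arbitrarily small spread in the rates eventually makes it optimal to expose arbitrarily many nodes.

To describe the rate of growth, let $\mathcal E$ be exponential with unit mean, and define
$$\Phi(\kappa)=2\,\mathbb E\ln\frac{\sinh S_\kappa}{S_\kappa},\qquad S_\kappa=\tfrac12\sqrt{\kappa\mathcal E},\qquad\Phi(0)=0.\tag{8}$$
The derivative of $\ln\kappa-\Phi(\kappa)$ with respect to $\ln\kappa$ is $2-\mathbb E[S_\kappa\coth S_\kappa]$, which decreases strictly from $1$ to $-\infty$. Thus $\ln\kappa-\Phi(\kappa)$ increases strictly up to the unique root $\kappa^*$ of
$$\mathbb E[S_\kappa\coth S_\kappa]=2,\tag{9}$$
and decreases strictly afterwards. Numerically, $\kappa^*\approx16.7$.

**Theorem 2.** *Let $\xi$ have the gamma distribution with mean $1$ and fixed variance $v>0$. Put*
$$\beta_0=\max\Big\{\eta+1,\ \Big\lceil\frac{v(\ln\sigma)^2}{\kappa^*}\Big\rceil\Big\}.$$
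*Then, as $\sigma\to\infty$ and uniformly in $\eta$,*
$$\frac{\beta^*}{\beta_0}\to1,\qquad U(\beta^*,\eta,\sigma)=-\ln\beta_0+\mathbb E\ln\xi-\Phi\Big(\frac{v(\ln\sigma)^2}{\beta_0}\Big)+o(1).$$

For gamma rates, Theorem 2 identifies a transition that the regular line does not have. When $\sigma$ and $\eta$ are large, the range $\eta+1$ is optimal to leading order until $\ln\sigma$ reaches $\sqrt{\kappa^*\eta/v}$. Beyond that point the optimal range is, to leading order, independent of the interference range.

### 3.1 Throughput limiting behavior

Both theorems rely on a limit law for the throughput. Let $W$ be a standard Brownian bridge on $[0,1]$, and set
$$Y_\kappa=\Big(\int_0^1e^{\sqrt{2\kappa}\,W(x)}\,dx\Big)^{-1}.$$
The law of this functional is known. By [15, Theorem 4.1 and Proposition 4.2], for $\kappa>0$,
$$\mathbb Ee^{-uY_\kappa}=\exp\Big(-\frac4\kappa\operatorname{arsinh}^2\frac{\sqrt{\kappa u}}2\Big),\qquad u\ge0.\tag{10}$$
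Hence $Y_\kappa$ has mean $1$ and variance $\kappa/6$, and $Y_\kappa\to0$ in probability as $\kappa\to\infty$. For $\mathcal E$ independent of $Y_\kappa$, formula (10) says that $\mathcal E/Y_\kappa$ has the law of $(4/\kappa)\sinh^2S_\kappa$. Taking logarithms gives
$$\mathbb E\ln Y_\kappa=-\Phi(\kappa).\tag{11}$$

**Theorem 3.** *Consider a sequence of networks in which $\beta$, $\sigma$ and the law of $\xi$ may all vary. Put $L=\ln(\sigma\beta)$, and suppose that*
$$L\to\infty,\qquad\frac L\beta\to0,\qquad\frac{vL^2}\beta\to\kappa\in[0,\infty),$$
*and that, for every $\varepsilon>0$,*
$$\frac{L^2}\beta\,\mathbb E[(\xi-1)^2;\,\xi>\varepsilon\beta]\to0.\tag{12}$$
*Then*
$$p_0=\frac{\xi_0V}{\beta+\xi_0V},$$
*where $V$ is independent of $\xi_0$ and $V\Rightarrow Y_\kappa$.*

For a fixed law with $0<v<\infty$, the hypotheses hold whenever $\sigma\to\infty$ and $v(\ln\sigma)^2/\beta\to\kappa$. If also $\beta\ge\eta+1$, then
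$$\beta\theta_0\Rightarrow\xi\,Y_\kappa,$$
with independent factors. The first factor is the node's own rate. The second is the effect of the rest of the network, and it depends on the rate distribution only through $v$.

The scale $vL^2/\beta$ has the following informal explanation. The gaps between consecutive active nodes exceed $\beta$ by about $\beta/L$. If the line is wound around a circle whose circumference is the mean gap, the active nodes trace a random walk that needs about $L^2$ turns to explore the circle. During that time, two independent configurations share about $L^2/\beta$ active nodes. Each shared node multiplies the second moment of the partition function by $1+v$. When $vL^2/\beta$ is large, the configuration is pinned to favorable nodes, and a longer sensing range releases it.

Theorem 3 also covers identical transmitters at random positions.

**Corollary 1.** *Let each site independently hold a transmitter of rate $\tilde\sigma$ with probability $\alpha$, where $\alpha$ stays bounded away from $1$. Put $d=\alpha\beta$ and let $\beta\ge\eta+1$. If*
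$$d\to\infty,\qquad d\tilde\sigma\to\infty,\qquad(1-\alpha)\frac{\ln^2(d\tilde\sigma)}d\to\kappa<\infty,$$
*then $d\,\theta_0\Rightarrow Y_\kappa$, conditionally on site $0$ holding a transmitter.*

*Proof.* Here $\xi\in\{0,1/\alpha\}$, $\sigma=\alpha\tilde\sigma$ and $v=(1-\alpha)/\alpha$. Condition (12) holds because $\xi/\beta\le1/d\to0$. Given $\xi_0=1/\alpha$, we have $\theta_0=V/(d+V)$. ∎

For large $\kappa$, therefore, most transmitters receive a small fraction of the average throughput, although the protocol treats them identically and no collisions occur.

## 4 Partition function ratios

For identical nodes, $e^{s_i}$ is the positive root of $\lambda^{\beta+1}-\lambda^\beta=\sigma$, which underlies the analysis in [18]. With random rates, this root is replaced by the stationary law of the Markov chain (4). In this section $\xi$ is gamma distributed with shape $a=1/v$. Thus $\sigma_i$ has density proportional to $u^{a-1}e^{-bu}$, where $b=a/\sigma$.

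**Theorem 4.** *For gamma rates and all $\beta\ge1$ and $\sigma>0$, each of the vectors $x$ and $y$ has density on $(0,\infty)^\beta$ proportional to*
$$\exp\big(-b\,e^{x_1+\dots+x_\beta}\big)\prod_{k=1}^\beta(1-e^{-x_k})^{a-1}.\tag{13}$$

*Proof.* Let $x$ have density (13), and let $x_{\beta+1}=\ln(1+\sigma_ie^{-X})$ with $\sigma_i$ independent of $x$. Given $x$, the density of $x_{\beta+1}$ is
$$\frac{b^a}{\Gamma(a)}\,e^{aX'}(1-e^{-x_{\beta+1}})^{a-1}\exp\big(-be^{X'}+be^X\big),\qquad X'=X+x_{\beta+1}.$$
The joint density is therefore proportional to
$$\exp\big(aX'-be^{X'}\big)\prod_{k=1}^{\beta+1}(1-e^{-x_k})^{a-1}.$$
This is symmetric in all $\beta+1$ variables. Hence $(x_2,\dots,x_{\beta+1})$ again has density (13), so (13) is invariant under (4).

Any initial vector $x$ is produced by $\beta$ leftmost nodes with rates $e^{x_1+\dots+x_k}-e^{x_1+\dots+x_{k-1}}$, $1\le k\le\beta$. By Proposition 1, these rates do not affect the limits $s_i$. Starting the chain far to the left with law (13) shows that $(s_{-\beta},\dots,s_{-1})$ has this law. The claim for $y$ follows by reflection and symmetry. ∎

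Together, (5) and (13) give the joint law of the collision-free throughputs of $\beta+1$ consecutive nodes. The next result describes what happens when the sensing range is held fixed.

**Corollary 2.** *Take gamma rates, fix $\beta$ and $\eta$, and let $\sigma\to\infty$. Let $(T_j)$ and $(T_j')$ be the order statistics of two independent samples of $\beta$ uniform points in $[0,1]$, with $T_0=T_0'=0$.*

*(i) We have*
$$-\frac{\ln p_0}{\ln\sigma}\Rightarrow\max_{0\le j\le\beta}(T_j-T_j'),$$
*and the limit is positive with probability $\beta/(\beta+1)$.*

*(ii) The mean throughput $\mathbb E\theta_0$ tends to $1/(\beta+1)$ if $\beta\ge\eta+1$, and to $0$ otherwise. For large $\sigma$, the mean throughput is maximized by the range $\eta+1$.*

*Proof.* By (13) and dominated convergence, $x/t$ converges in distribution to the uniform law on the simplex $\{u_k\ge0,\ \sum_ku_k\le1\}$. The partial sums of such a uniform vector are distributed as $(T_j)$. The same holds for $y/t$, and (5) gives the limit in (i).

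Almost surely $T_\beta<1$ and the maximum is attained at a single index. By (5), the node with that index has $p_j\to1$ and the others have $p_j\to0$. By stationarity each index has probability $1/(\beta+1)$. This completes (i) and shows that $\mathbb Ep_0\to1/(\beta+1)$.

If $\beta\le\eta$, each of the two terms in (3) contains a factor $e^{-s_i}$ or $e^{-s_i'}$, which tends to zero in probability. The last claim follows because $\mathbb E\theta_0\le1/(\eta+3)$ for all $\beta\ge\eta+2$. ∎

For gamma rates the range $\eta+1$ thus still maximizes the total throughput at large $\sigma$. However, a fraction $(\eta+1)/(\eta+2)$ of the nodes then starve, with throughputs that are negative powers of $\sigma$. At the range $\beta^*$ of Theorem 2, the typical throughput is instead of order $(\ln\sigma)^{-2}$.

## 5 Discussion and outlook

In the regular line, a longer sensing range is useful only because it prevents collisions. In an irregular line it also keeps the network from locking into one pattern of active nodes. Under proportional fairness this has two consequences.

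(i) The optimal range is unbounded as $\sigma\to\infty$ for every law satisfying (7), including random placement of identical transmitters (Theorem 1).

(ii) For gamma rates and fixed $\eta$, the optimal range lies in the regime of Theorem 3, with $\kappa=\kappa^*$ (Theorem 2). In particular $\beta^*\theta_0\Rightarrow\xi Y_{\kappa^*}$, where $\kappa^*$ does not depend on $v$ or $\eta$.

These conclusions depend on the criterion, as Corollary 2(ii) shows. They are also asymptotic. Since $(\ln\sigma)^2$ grows slowly, $\beta_0$ exceeds $\eta+1$ only for very aggressive or very unequal nodes.

### 5.1 Future work

We have proved the sharp asymptotics of $\beta^*$ only for gamma rates. Theorem 3 suggests that the same formula holds for a broad class of laws. A proof would require uniform integrability of $\ln(\beta p_0)$, and a quantitative starvation bound for $1\ll\beta\ll(\ln\sigma)^2$. Both are obtained below from the exact solution. It would also be of interest to treat planar networks, where the transfer recursion (1) has no direct analogue.

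## 6 Remaining proofs

Throughout, $C$ and $c$ are positive constants that may change from line to line. They do not depend on the position in the sequence of networks under consideration.

### 6.1 Proof of Theorem 3

Let $\mathbb T=\mathbb R/\mathbb Z$, and let
$$h(\tau,x)=\sum_{m\in\mathbb Z}(2\pi\tau)^{-1/2}e^{-(x-m)^2/(2\tau)}$$
be its heat kernel. Let $\Xi$ be space-time white noise. For a probability measure $\rho$ on $\mathbb T$, let $\mathcal Z_\rho$ solve the stochastic heat equation $\partial_\tau\mathcal Z=\frac12\partial_x^2\mathcal Z+\sqrt\kappa\,\mathcal Z\,\Xi$ with initial value $\rho$. Its logarithm solves the KPZ equation. Explicitly,
$$\mathcal Z_\rho(1,x)=\sum_{n\ge0}\kappa^{n/2}\int\rho(dx_0)\int_{0<\tau_1<\dots<\tau_n<1}\ \prod_{j=0}^nh(\tau_{j+1}-\tau_j,x_{j+1}-x_j)\prod_{j=1}^n\Xi(d\tau_j\,dx_j),\tag{14}$$
with $\tau_0=0$ and $(\tau_{n+1},x_{n+1})=(1,x)$.

We use the following known result; see [11, Theorem 2.3 and Remark 2.6] and, for general $\kappa$, [12, Proposition A.1]. For $\kappa=0$ it is elementary.

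**Ergodicity on the circle.** *For $\tau>0$, the function $\mathcal Z_\rho(\tau,\cdot)$ is almost surely continuous and positive. Normalized to have integral one, it is a Markov process. For every $\rho$, this process converges in distribution as $\tau\to\infty$ to $e^{\sqrt\kappa W}/\int_0^1e^{\sqrt\kappa W}$.*

**A renewal equation.** Let $\mu>0$ solve $\mu(1+\mu)^\beta=\sigma$, and put
$$q=\frac\mu{1+\mu},\qquad\ell=\beta+1+\frac1\mu,\qquad M=(q\ell)^2,\qquad N=\ell M.$$
From $L=\ln(\beta\mu)+\beta\ln(1+\mu)$ we obtain in turn $\beta\mu\to\infty$, $\mu\to0$ and $\beta\mu\sim L$. Hence
$$\ell\sim\beta,\qquad M\sim L^2,\qquad Nv/\ell^2\to\kappa,\qquad v/\beta\to0.\tag{15}$$

Let $g_i$ be proportional to $F_{i-\beta-1}(1+\mu)^{-i}$. We normalize it so that
$$\nu_k=\frac1\ell\Big(\xi_kg_k+\frac{g_0}\mu\mathbf 1_{\{k=-\beta\}}\Big),\qquad-\beta\le k\le0,\tag{16}$$
is a probability vector. This vector depends only on $(\xi_k)_{k\le0}$. By (1),
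$$g_i=(1-q)g_{i-1}+q\,\xi_{i-\beta-1}g_{i-\beta-1}.$$

Let $w(k)=q(1-q)^{k-\beta-1}\mathbf 1_{\{k>\beta\}}$. This is a probability distribution with mean $\ell$ and variance $(1-q)\ell^2/M$. Unrolling the recursion, and using $(1-q)^i=w(i+\beta)/\mu$, gives for $i\ge1$
$$g_i=\ell\sum_{k\le0}\nu_kw(i-k)+\sum_{k\ge1}w(i-k)\xi_kg_k.$$
Set $K=\ell\sum_{m\ge1}w^{*m}$ and $\zeta_k=(\xi_k-1)/\ell$. Solving the renewal equation yields
$$g_i=\sum_{k\le0}\nu_kK(i-k)+\sum_{k\ge1}K(i-k)\zeta_kg_k.\tag{17}$$
We wind the line around a cylinder by the map $\varphi(k)=(k/N,\ k/\ell\bmod1)$.

**Proposition 2.** *For $0<\delta\le2$:*

*(a) $K(k)\le C\sqrt{N/k}$ for $1\le k\le2N$;*

*(b) $K(k)-h(\varphi(k))\to0$ uniformly for $\delta N\le k\le2N$;*

*(c) $N^{-1}\sum_{k\le\delta N}K(k)^2\le C\sqrt\delta$.*

*Proof.* Put $r=k/\ell$ and $\Delta=(r-m)\sqrt{M/m}$. The law $w^{*m}$ is a shifted negative binomial distribution. It satisfies the standard estimates
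$$\ell w^{*m}(k)\le C\sqrt{\frac Mm}\,e^{-|\Delta|/2},\qquad\ell w^{*m}(k)=\sqrt{\frac M{2\pi m}}\big(e^{-\Delta^2/2}+o(1)\big).$$
The first holds for all $m\ge1$ and $q\le\frac12$, and the second holds uniformly in $k$ as $m\to\infty$ and $q\to0$. Indeed, the characteristic function of $w$ has modulus $(1+4(1-q)q^{-2}\sin^2(u/2))^{-1/2}$. Fourier inversion gives the second estimate and, for $m\ge2$, the bound $C\sqrt{M/m}$. Exponential tilting with parameter $\pm q/(2\sqrt m)$ supplies the factor $e^{-|\Delta|/2}$. The case $m=1$ is immediate.

Only terms with $m\le k/(\beta+1)\le2r\le4M$ contribute to $K(k)$. For these, $|\Delta|\ge|r-m|/2$ and $r/m\le1+|r-m|$. Since $M/r=N/k$,
$$\ell w^{*m}(k)\le C\sqrt{N/k}\,(1+|r-m|)\,e^{-|r-m|/4}.$$
Summing over $m$ gives (a).

For $k\ge\delta N$, the same bound makes the terms with large $|r-m|$ uniformly negligible. In the remaining terms $m/M-k/N\to0$, and the second estimate gives (b).

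Finally, $K$ vanishes on $[0,\beta]$. Its sum over any $\beta+1$ consecutive integers is at most $\ell$, because such an interval contains at most one renewal. By (a), the interval $[j(\beta+1),(j+1)(\beta+1))$ contributes at most $C\ell\sqrt{M/j}$ to the sum of squares. Summing over $1\le j\le2\delta M$ gives (c). ∎

Let $N_0=\lfloor\ell\lfloor M\rfloor\rfloor$ and $I=\{N_0-\beta,\dots,N_0\}$. Uniformly in $0\le j\le\beta$,
$$\varphi(N_0-\beta+j)=\big(1,\,j/(\beta+1)\big)+o(1).$$
Let $G$ be the function on $\mathbb T$ that takes the values $(g_i)_{i\in I}$ on $\beta+1$ consecutive arcs of equal length. We identify $\nu$ with its image on $\mathbb T$ under $k\mapsto k/\ell$.

**Proposition 3.** *Let $g$ solve (17) with a deterministic probability vector $\nu$. Then $\max_{i\in I}\mathbb Eg_i^2\le C$, uniformly in $\nu$. If $\nu\to\rho$ weakly, then $G\Rightarrow\mathcal Z_\rho(1,\cdot)$ in $L^2(\mathbb T)$.*

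*Proof.* Iterating (17) gives the orthogonal expansion $g_i=\sum_ng_i^{(n)}$, where, with $k_{n+1}=i$,
$$g_i^{(n)}=\sum_{k_0}\nu_{k_0}\sum_{1\le k_1<\dots<k_n<i}\ \prod_{j=0}^nK(k_{j+1}-k_j)\prod_{j=1}^n\zeta_{k_j}.$$

*Truncation in $n$.* By (15), $\mathbb E\zeta_k^2\le C/N$. By Jensen's inequality it suffices to bound second moments for a fixed $k_0$. The $n+1$ differences $k_{j+1}-k_j$ add up to a number in $[N/2,2N]$. So one of them is at least $N/(2n+2)$, and by Proposition 2(a) its factor $K^2$ is at most $C(n+1)$. Summing freely over the other differences gives, for every $\gamma>0$,
$$\mathbb E\big(g_i^{(n)}\big)^2\le C(n+1)^2e^{2\gamma}\Big(\frac CN\sum_{k\le2N}e^{-\gamma k/N}K(k)^2\Big)^n.$$
By Proposition 2(c), the expression in parentheses is at most $C(\sqrt\delta+e^{-\gamma\delta})$. This is below $\frac12$ for suitable $\delta$ and $\gamma$. The moment bound follows, and the tail of the expansion is uniformly small in mean square.

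*Removal of short differences.* Fix $n$ and a small $\delta>0$. By the same computation, the terms in which some difference is at most $2\delta N$ contribute at most $C_n\sqrt\delta$ to the second moment. We may therefore multiply each $K(k)$ by a continuous cutoff in $k/N$ that vanishes below $\delta$ and equals one above $2\delta$. Both truncations can also be made in (14), since that series converges in mean square, uniformly in $x$.

*Passage to the limit.* By Proposition 2(b) and $\nu\to\rho$, the truncated coefficient of $\zeta_{k_1}\cdots\zeta_{k_n}$ is uniformly within $o(1)$ of the truncated kernel of (14), evaluated at $\varphi(k_1),\dots,\varphi(k_n)$ and at the point $x$ corresponding to $i$. That kernel is continuous, and it vanishes when two times are closer than $\delta$.

Approximate the kernel uniformly by a step function, using a fine partition of $[0,1]\times\mathbb T$ into rectangles and of $\mathbb T$ into arcs. A uniform error $\varepsilon$ costs at most $C_n\varepsilon^2$ in mean square, because there are at most $N^n$ orthogonal monomials, each of variance at most $(C/N)^n$. Only products of distinct rectangles occur. What remains is a fixed polynomial in the sums
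$$\sum_{k\ge1:\ \varphi(k)\in R}\zeta_k,$$
with coefficients that are step functions of $x$.

Since $\ell,M\to\infty$, a rectangle $R$ contains $(|R|+o(1))N$ of the points $\varphi(k)$. By (12), (15) and Lindeberg's theorem, these sums converge jointly to the independent Gaussian variables $\sqrt\kappa\,\Xi(R)$. The same polynomial in these variables is the corresponding approximation of (14). Letting the approximation errors tend to zero proves the claim. ∎

**The stationary profile.** We return to the random vector (16). The space of probability measures on $\mathbb T$ is compact, so along a subsequence $\nu\Rightarrow\rho$ for some random $\rho$. The vector $\nu$ is independent of $(\xi_k)_{k\ge1}$. Proposition 3 therefore gives $\max_{i\in I}\mathbb Eg_i^2\le C$ and $G\Rightarrow\mathcal Z_\rho(1,\cdot)$, with $\rho$ independent of $\Xi$.

Consider the analogue of (16) on $I$,
$$\nu_k'=\frac1\ell\Big(\xi_kg_k+\frac{g_{N_0}}\mu\mathbf 1_{\{k=N_0-\beta\}}\Big).$$
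The variables $(g_k)_{k\in I}$ depend only on rates to the left of $I$. Replacing $\xi_k$ by $1$ thus changes the integral of a bounded function against $\nu'$ by a term of mean square $O(v/\beta)$. The extra atom has mean $O(1/(\ell\mu))$. Both errors vanish, so $\nu'\Rightarrow\mathcal Z_\rho(1,x)\,dx$.

By stationarity of the rates, the normalization of $\nu'$ has the law of $\nu$, up to a rotation that tends to zero. The law of $\rho$ is therefore preserved by one unit of time of the normalized stochastic heat equation. By ergodicity on the circle, the normalized limit of $G$ has the law of $e^{\sqrt\kappa W}/\int e^{\sqrt\kappa W}$.

**The throughput.** Reflect the construction about the center of $I$. This gives $g_i'$ proportional to $B_{i+\beta+1}(1+\mu)^i$, and a step function $G'$ that depends only on rates to the right of $I$. Thus $G$, $G'$ and $(\xi_k)_{k\in I}$ are independent. Formula (2), shifted to $I$, reads
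$$p_k=\frac{\xi_kg_kg_k'}D,\qquad D=\frac{g_{N_0}\,g'_{N_0-\beta}}\mu+\sum_{j\in I}\xi_jg_jg_j'.$$
Hence $p_k=\xi_kV_k/(\beta+\xi_kV_k)$, where
$$V_k=\frac{\beta g_kg_k'}{D-\xi_kg_kg_k'}.$$
This equals $\beta\sigma$ times the probability that all nodes within distance $\beta$ of $k$ are idle when node $k$ is switched off. So $V_k$ is independent of $\xi_k$, and its law does not depend on $k$.

We may therefore choose $k$ uniformly from $I$. By independence, $\mathbb E(g_jg_j')^2\le C$. Since $v/\beta\to0$ and $\beta\mu\to\infty$, it follows that
$$\frac{D-\xi_kg_kg_k'}\beta-\int_{\mathbb T}GG'\to0$$
in probability. Consequently
$$V_k\Rightarrow\frac{e^{\sqrt\kappa(W+W')(x)}}{\int_0^1e^{\sqrt\kappa(W+W')}},$$
where $W$ and $W'$ are independent bridges and $x$ is an independent uniform point. The process $W+W'$ has the law of $\sqrt2\,W$, and the cyclic shift $W(x+\cdot)-W(x)$ is again a bridge. The limit is thus $Y_\kappa$, for every choice of subsequence. ∎

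### 6.2 Proof of Theorem 1

We first show that every fixed sensing range performs poorly. For positive rates, the argument is in the spirit of that of Imry and Ma [13] for random fields.

**Proposition 4.** *Under (7), $\limsup_{\sigma\to\infty}U_0(\beta,\sigma)/t<0$ for every fixed $\beta$.*

*Proof.* Suppose first that $\mathbb P(\xi=0)>0$. With positive probability, $\xi_{\pm\beta}\ge1$, $0<\xi_0\le C$, and all other $\xi_i$ with $|i|\le2\beta$ vanish. The nodes $-\beta,0,\beta$ then form an isolated network, in which $p_0\le\sigma_0/(\sigma_{-\beta}\sigma_\beta)\le C/\sigma$. The claim follows, since always $\ln p_0\le0$.

Now let $\xi>0$ almost surely. By (5), $\ln p_1-\ln p_0$ is the sum of $x_1$ and an independent variable. Hence
$$2U_0=\mathbb E(\ln p_0+\ln p_1)\le-\mathbb E|\ln p_1-\ln p_0|\le-\inf_{u\in\mathbb R}\mathbb E|s_0-u|.$$
Suppose that the infimum is $o(t)$ along some sequence. Since $0\le\mathbb Es_0\le\ln(1+\sigma)$, along a subsequence $s_0/t$ converges in probability to a constant $\bar s$. By stationarity and (4), $\bar s=\max\{0,1-\beta\bar s\}$, so $\bar s=1/(\beta+1)$.

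Put $\epsilon_i=-\ln(1-e^{-s_i})>0$. Equation (4) is equivalent to
$$s_i+s_{i-1}+\dots+s_{i-\beta}=\ln\sigma_i+\epsilon_i.\tag{18}$$
Subtracting consecutive equations gives
$$s_i=s_{i-\beta-1}+\ln(\xi_i/\xi_{i-1})+\epsilon_i-\epsilon_{i-1}.\tag{19}$$
Along each residue class modulo $\beta+1$, the terms $\ln(\xi_i/\xi_{i-1})$ with $i\ge1$ are the independent steps of a centered random walk. Their variance is finite and positive by (7).

Let $n=\lfloor\delta t^2\rfloor$. Consider the event that $s_{-\beta},\dots,s_0\ge3\bar st/4$ and that all $\beta+1$ walks stay above $-\bar st/4$ for $n$ steps. By Kolmogorov's inequality it has probability at least $1-C\delta-o(1)$, which exceeds $3/4$ for a small fixed $\delta$.

On this event, induction in (19) gives $s_i\ge\bar st/4$ for all $i\le n(\beta+1)$. Indeed, the terms $\epsilon_j$ subtracted up to any stage add up to at most $2ne^{-\bar st/4}=o(1)$. It follows that $s_{n(\beta+1)}-s_0$ differs by $o(1)$ from the position of one walk after $n$ steps.

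By the central limit theorem, this position exceeds $ct$ in absolute value with probability at least $1/2$, for some $c>0$. So $|s_{n(\beta+1)}-s_0|\ge ct/2$ with probability at least $1/4$. This is impossible, because both variables have the law of $s_0$ and $s_0/t\to\bar s$ in probability. ∎

To complete the proof of Theorem 1, take $\beta=\lceil t^2\rceil$, which eventually exceeds $\eta$. By Theorem 3, $t^{-1}\ln p_0\to0$ in probability, given $\xi_0>0$.

The activity $p_0$ is $\sigma_0$ times the probability that $-\beta,\dots,\beta$ are idle. These nodes form two groups, each containing at most one active node, so $p_0\ge\sigma_0(1+\sum_{|j|\le\beta}\sigma_j)^{-2}$. For $\sigma\ge1$ this gives
$$0\le-\ln p_0\le t+|\ln\xi_0|+2\ln\Big(1+\sum_{|j|\le\beta}\xi_j\Big).$$
Thus $t^{-1}\ln p_0$ is bounded in mean square, given $\xi_0>0$. It follows that $U(\lceil t^2\rceil,\eta,\sigma)=o(t)$. By (6) and Proposition 4, this eventually exceeds the value of $U$ at any fixed $\beta$. Hence $\beta^*\to\infty$. ∎

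### 6.3 Proof of Theorem 2

We first compare (13) with a product measure. Let $\beta\to\infty$ and $\sigma\to\infty$ at arbitrary relative rates. Put $L=\ln(\sigma\beta)$, $a_-=\min\{a,1\}$ and $a_+=\max\{a,1\}$.

For $z>0$, let $Q$ be a law under which $x_1,\dots,x_\beta$ and a further variable $\Lambda$ are independent. Each $x_k$ has density proportional to $e^{-zx}(1-e^{-x})^{a-1}$, and $\Lambda$ is gamma distributed with shape $z$ and unit scale. The density of $\ln\Lambda$ is proportional to $\exp(zu-e^u)$. Therefore (13) is the $Q$-law of $x$ conditioned on $X-\ln\Lambda=-\ln b$.

Let $\Psi$ be the digamma function. Under $Q$, the Laplace transform of $x_k$ is $\Gamma(z+u)\Gamma(z+a)/(\Gamma(z)\Gamma(z+a+u))$. The integral formula for $\Psi$ shows that $x_k$ is infinitely divisible, without drift, and with Lévy density
$$\frac{e^{-zx}}x\cdot\frac{1-e^{-ax}}{1-e^{-x}}.$$
The second factor lies in $[a_-,a_+]$. Hence $zx_k$ has mean and variance in $[a_-,a_+]$, a bounded third moment, and a characteristic function bounded in modulus by $(1+u^2)^{-a_-/2}$. By Fourier inversion, the density of a standardized sum of such variables converges uniformly to the normal density, uniformly in $z$.

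Choose $z$ so that $X-\ln\Lambda$ has $Q$-mean $-\ln b$, that is,
$$\beta\big(\Psi(z+a)-\Psi(z)\big)-\Psi(z)=t-\ln a.$$
The left side is decreasing in $z$. Since $0\le\ln z-\Psi(z)\le1/z$, it lies between $a_-\beta/z-\ln z$ and $(a_++1)\beta/z-\ln z$. When $z$ is a constant multiple of $\beta/L$, we have $t+\ln z\sim L$. Thus the root eventually satisfies
$$\frac{a_-}2\,\frac\beta L\le z\le2(a_++1)\frac\beta L.\tag{20}$$

**Proposition 5.** *For large $\beta$ and $\sigma$, and every set $A$ of at most $2\beta/3$ indices, the law of $((x_k)_{k\in A},be^X)$ under (13) is at most $C$ times the $Q$-law of $((x_k)_{k\in A},\Lambda)$.*

*Proof.* The likelihood ratio is a value of the $Q$-density of $\sum_{k\notin A}x_k$, divided by the $Q$-density of $X-\ln\Lambda$ at its mean. By the local limit theorem above, the numerator is at most $Cz/\sqrt\beta$.

By (20), $\operatorname{Var}_Q\ln\Lambda=\Psi'(z)\le(z+1)/z^2=o(\beta/z^2)$. So with probability tending to one, $\ln\Lambda$ lies within $\sqrt\beta/z$ of its mean. The local limit theorem for $X$ then bounds the denominator below by $cz/\sqrt\beta$. ∎

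**Proposition 6.** *Take gamma rates, let $\sigma\to\infty$, and let $\beta$ depend on $\sigma$.*

*(i) If $vt^2/\beta\to\kappa<\infty$, then $U_0+\ln\beta\to\mathbb E\ln\xi-\Phi(\kappa)$.*

*(ii) If $t^2/\beta\to\infty$, then $U_0+2\ln t\to-\infty$.*

*Proof.* (i) Theorem 3 gives $\ln(\beta p_0)\Rightarrow\ln\xi+\ln Y_\kappa$. By (11), it remains to prove uniform integrability. The positive part is uniformly integrable because $\mathbb E\,\beta p_0\le1$. For the negative part, (5) and $H_0=0$ give
$$-\ln(\beta p_0)\le|\ln\xi_0|+\max_{0\le k\le\beta}H_k+\ln\Big(1+\frac{e^X}{\sigma\beta}+\frac1\beta\sum_{k=0}^\beta\xi_k\Big).$$

Center the $x_k$ and $y_k$ at their common $Q$-mean, which leaves $H$ unchanged. Apply Proposition 5 and Doob's inequality to each half of the indices. With (20) this gives
$$\mathbb E\max_kH_k^2\le C\beta/z^2\le CL^2/\beta\le C.$$
Proposition 5 also gives $\mathbb Ee^X/(\sigma\beta)\le Cz/\beta\le C$. All three terms in the bound are therefore bounded in mean square.

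(ii) Along subsequences with bounded $\beta$, the claim follows from Proposition 4. So let $\beta\to\infty$ and put $m=\lfloor\beta/3\rfloor$. Let $A_1$ and $A_2$ be the averages of $\ln p_j$ over $0\le j<m$ and over $m\le j<2m$.

Both averages have expectation $U_0$. Both are at most $-\ln m$, by Jensen's inequality and $\sum_{j=0}^\beta p_j\le1$. Hence
$$U_0\le-\ln m-\tfrac12\mathbb E|A_2-A_1|.$$
By (5), $A_2-A_1$ is the sum of
$$\sum_{k=1}^{2m-1}\frac{\min\{k,2m-k\}}m\,x_k\tag{21}$$
and a variable independent of $x$.

Under $Q$, the sum (21) is asymptotically normal by Lyapunov's theorem, with standard deviation of order $\sqrt\beta/z$. It involves at most $2\beta/3$ indices. By Proposition 5, its probability under (13) of lying in any interval of length $\varepsilon\sqrt\beta/z$ is at most $C\varepsilon+o(1)$. Taking $\varepsilon$ small gives
$$\mathbb E|A_2-A_1|\ge c\sqrt\beta/z\ge c\,t/\sqrt\beta.$$
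It follows that
$$U_0+2\ln t\le\ln(t^2/\beta)-c\,t/\sqrt\beta+C\to-\infty.\qquad∎$$

We now complete the proof of Theorem 2. Jensen's inequality gives $U\le U_0\le-\ln(\beta+1)$. For $\beta\le\eta-1$, each term in (3) is bounded by replacing $m_+$ with $m_-=\eta-1$, so $U\le U_0-2(\eta-1-\beta)\,\mathbb Es_0$. By (18), $\mathbb Es_0\ge(t+\mathbb E\ln\xi)/(\beta+1)$. Hence
$$U\le-\ln(\beta+1)-2\,\frac{\eta-1-\beta}{\beta+1}\,(t+\mathbb E\ln\xi),\qquad\beta\le\eta-1.\tag{22}$$

Take any sequence $\sigma\to\infty$, with $\eta$ depending arbitrarily on $\sigma$. Pass to a subsequence along which
$$vt^2/\beta_0\to\kappa_0\in[0,\kappa^*],\qquad\beta^*/\beta_0\to r\in[0,\infty].$$
Since $\beta_0\ge\eta+1$, relation (6), Proposition 6(i) and the optimality of $\beta^*$ give
$$\liminf\big(U(\beta^*,\eta,\sigma)+\ln\beta_0\big)\ge\mathbb E\ln\xi-\Phi(\kappa_0).\tag{23}$$
The bound $U\le-\ln(\beta+1)$ now shows that $r<\infty$.

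If $\kappa_0=\kappa^*$, then $\beta_0$ is of order $t^2$. In that case Proposition 6(ii) and (23) exclude $r=0$.

If $\kappa_0<\kappa^*$, then eventually $\beta_0=\eta+1$, and $\eta\to\infty$. Suppose that $r<1$. Then $u=(\eta-1-\beta^*)/(\beta^*+1)$ is bounded below by a positive constant, and (22) gives
$$U(\beta^*,\eta,\sigma)+\ln\beta_0\le u+1-2u\,(t+\mathbb E\ln\xi)\to-\infty.$$
This contradicts (23), so $r\ge1$ in this case.

In both cases Proposition 6(i) applies to $\beta^*$, and together with (6) it yields
$$\limsup\big(U(\beta^*,\eta,\sigma)+\ln\beta_0\big)\le\mathbb E\ln\xi-\ln r-\Phi(\kappa_0/r).\tag{24}$$
If $\kappa_0=0$, then (23), (24) and $r\ge1$ force $r=1$. Otherwise they give
$$\ln(\kappa_0/r)-\Phi(\kappa_0/r)\ge\ln\kappa_0-\Phi(\kappa_0).$$
The function $\ln\kappa-\Phi(\kappa)$ has its unique maximum at $\kappa^*$ and increases strictly below it. Since either $\kappa_0=\kappa^*$ or $r\ge1$, we again find $r=1$.

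Thus $\beta^*/\beta_0\to1$ along every sequence, and (23) and (24) give the stated value of $U(\beta^*,\eta,\sigma)$. ∎
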